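# Testing Conditional Mean Independence with Arbitrarily Distributed Covariates: A Sharp Smoothness Threshold for Martingale Difference Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in regression is whether a predictor $X$ affects the mean of $Y$ once covariates $Z\in\mathbb R^r$ are accounted for. We construct a martingale difference divergence test of $\mathrm E(Y|X,Z)=\mathrm E(Y|Z)$ that needs neither a linear model nor a density for $Z$. If $\mathrm E(Y|Z)$ has smoothness $\beta$, the asymptotic level is controlled uniformly over all laws of $(X,Z)$. If the law of $X$ given $Z$ also happens to have smoothness $\gamma>0$, the test is equivalent to an oracle test against $n^{-1/2}$ alternatives, provided that
$$\beta>\max\Big\{\frac{r^2}{2r+4\gamma},\ \frac r3\Big\}.$$
Below this threshold no test has both properties. We also obtain the limit law of the residual statistic whenever $\beta+\gamma>r/2$. These results correct and extend the main theorem of Jin, Yan and Matteson (2018).

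## 1 INTRODUCTION

Tests of conditional mean independence are used to select variables and to check regression models. For $X\in\mathbb R^p$, $Y\in\mathbb R^q$ and $Z\in\mathbb R^r$, the hypothesis is
$$H_0:\ \mathrm E(Y|X,Z)=\mathrm E(Y|Z)\quad a.s.\tag{1}$$
Some restriction is needed for (1) to be testable (Shah and Peters, 2020). We write $\beta$ for the Hölder smoothness of $m(z)=\mathrm E(Y|Z=z)$, and $\gamma$ for that of the law of $X$ given $Z=z$.

Shao and Zhang (2014) introduced martingale difference divergence (MDD) as a conditional mean analogue of distance covariance (Székely et al., 2007). The partial version of Park et al. (2015) does not characterize (1). Jin et al. (2018) therefore applied MDD to $V=Y-m(Z)$ and $U=(X,Z)$, taking $m$ to be linear. Their main theorem states that replacing $V$ by least squares residuals leaves the null limit unchanged. This is incorrect, as we verify in Section 2. The effect of estimation is familiar from model checking (Stute, 1997), and Lee and Zhang (2026) derived it for MDD. They also allowed a growing sieve, with bounded $U$ and errors independent of $U$. Over a Hölder class, their rate conditions require $\beta>r$.

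Other nonparametric tests of (1) include those of Delgado and González Manteiga (2001) and Song and Yuan (2026). Lundborg et al. (2024) studied separation in $L_2$. Zhang et al. (2025) proved oracle equivalence when the product of two nuisance errors is of smaller order than $n^{-1/2}$. At the usual Hölder rates this means $\beta\gamma>r^2/4$, and their level guarantee rests on the same condition.

A related scalar functional, the expected conditional covariance, is estimable at rate $n^{-1/2}$ when $\beta+\gamma>r/2$, under conditions on the density of $Z$ (Robins et al., 2009; Newey and Robins, 2018; McClean et al., 2024). Armstrong and Kolesár (2021) avoid assumptions on the design by allowing for the worst bias given the design. Such an allowance is generally negligible only if $\beta>r/2$. Liu et al. (2023) use the data to detect a large bias, whereas a valid test needs an upper bound on it.

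In this paper we seek a test whose level needs no assumption on $(X,Z)$, and which loses no local power when $X$ given $Z$ is smooth, however irregular the law of $Z$ may be. Define
$$\kappa=\min\Big\{\frac{2\gamma}r,\frac12\Big\},\qquad \rho=\frac{\beta(1+\kappa)}r,\qquad \beta^*=\max\Big\{\frac{r^2}{2r+4\gamma},\frac r3\Big\},\tag{2}$$
so that $\rho>1/2$ exactly when $\beta>\beta^*$. For every $\gamma>0$, such a test exists if $\beta>\beta^*$ and does not exist if $\beta<\beta^*$. Since $r/2-\gamma<\beta^*<r/2$, the answer lies strictly between the two thresholds in the previous paragraph.

Section 2 reviews MDD and identifies the appropriate oracle. Section 3 presents the test and its properties, Section 4 gives the lower bound, and Section 5 concludes. Proofs are in the Appendix.

We observe i.i.d. triples $(X_i,Y_i,Z_i)$, $i\le n$, with $\mathrm E|Y|<\infty$. Their law may depend on $n$ unless it is called fixed, so a statement about all sequences of laws is a uniform statement. The dimensions and the level $\alpha\in(0,1)$ are fixed. Put
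$$\delta=\mathrm E(V|U),\qquad \varepsilon=V-\delta,\qquad \|\delta\|_2^2=\mathrm E|\delta|^2,$$
so that $H_0$ means $\delta=0$. Constants $c,C>0$ do not depend on $n$. We write $a\lesssim a'$ if $a\le(\log n)^Ca'$ for all large $n$.

## 2 MARTINGALE DIFFERENCE DIVERGENCE

For $s=(s_1,s_2)\in\mathbb R^p\times\mathbb R^r$, let $w(s)$ be the multiple of $|s|^{-1-p-r}$ for which $\int(1-\cos\langle s,u\rangle)w(s)\,ds=|u|$. Let $\|\cdot\|$ be the $L_2(w)$ norm of a complex scalar or vector function. We treat these spaces as real Hilbert spaces. The function $\phi(u)=e^{\mathrm i\langle\cdot,u\rangle}-1$ satisfies $\|\phi(u)\|^2=2|u|$, and
$$\mathrm{MDD}(V|U)=\|\mu\|,\qquad \mu=\mathrm E\{V\phi(U)\}.$$
By uniqueness of Fourier transforms, $\mu=0$ if and only if $H_0$ holds. For residuals $\widehat V_i$ that sum to zero,
$$n\,\mathrm{MDD}_n^2(\widehat V|U)=-\frac1n\sum_{i,j}\widehat V_i^T\widehat V_j|U_i-U_j|=\|\zeta_n\|^2,\qquad \zeta_n=\frac1{\sqrt n}\sum_i\widehat V_i\phi_i,$$
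where $\phi_i=\phi(U_i)$. Other residuals are centered first.

To see that estimation changes the limit, let $X,Y,Z$ be independent standard normal variables, so that $V=Y$. Regress $Y$ on $Z$, with slope $\widehat B$. Then
$$\zeta_n=\frac1{\sqrt n}\sum_i(V_i-\widehat BZ_i)(\phi_i-\bar\phi)=\frac1{\sqrt n}\sum_iV_i\{\phi_i-\mathrm E\phi-Z_i\mathrm E(Z\phi)\}+o_p(1).$$
The limit of $\|\zeta_n\|^2$ has mean $\mathrm E|U_1-U_2|-\mathrm{MDD}^2(Z|U)$. The limit stated in Theorem 2 of Jin et al. (2018) has the strictly larger mean $\mathrm E|U_1-U_2|$.

Regressing $Y$ on $Z$ thus also regresses $\phi(U)$ on $Z$. The appropriate nonparametric benchmark is
$$\zeta_n^o=\frac1{\sqrt n}\sum_iV_i\psi_i,\qquad \psi=\phi(U)-g(Z),\qquad g(z)=\mathrm E\{\phi(U)|Z=z\}.$$
Let $c(\Sigma)$ be the $(1-\alpha)$-quantile of $\|G_\Sigma\|$, where $G_\Sigma$ is centered Gaussian with covariance $\Sigma$. Let $\Sigma^o$ be the covariance of $\varepsilon\psi$. The *oracle test* knows $m$, $g$ and $\Sigma^o$, and rejects when $\|\zeta_n^o\|>c(\Sigma^o)$.

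## 3 METHODOLOGY

We first define the residuals. Let $\ell=\lceil\log n\rceil$ and $b=(\ell+1)^{r+1}$.

1. Divide $[-\ell,\ell)^r$ into $\lceil(n/(b\ell))^{1/r}\rceil^r$ equal half-open cubes. Their side $h$ satisfies $n^{-1/r}\le h\lesssim n^{-1/r}$ for large $n$.
2. Split any cube containing more than $b\ell^3$ of the $Z_i$ into $2^r$ equal cubes, and repeat for at most $\ell^2$ generations in all. Call the final cubes *cells*.
3. In each cell, take the observations in order of their indices and form as many disjoint *pairs of blocks* as possible. Each block has $b$ observations.
4. In each block, regress $Y$ on the polynomials in $Z$ of degree at most $\ell$. Give unused observations the residual zero.

Thus $\widehat V=MY$, where $M$ is an $n\times n$ orthogonal projection determined by the $Z_i$. No Gram matrix needs to be invertible. Put $W_i=\sum_jM_{ij}\phi_j$. The contribution of $m$ to $\zeta_n$ is
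$$A_n=n^{-1/2}\sum_i m(Z_i)W_i.$$

For calibration we restrict integration to the band $1/\ell\le|s|\le\ell$, and mark the resulting norm and inner product by $\circ$. For a block $B$, let $\xi_B=\sum_{i\in B}\widehat V_i\phi_i$. Let $\widehat c$ be the $(1-\alpha)$-quantile, given the data, of $\|n^{-1/2}\sum_Be_B\xi_B\|_\circ$, where the $e_B$ are independent standard normal multipliers.

Next we bound $A_n$ from the data. It can be large only if the $W_i$ retain a systematic dependence on $Z_i$, and the two blocks in a pair replicate that dependence independently. Bounding an error by an estimated squared norm is an idea from adaptive confidence sets (Robins and van der Vaart, 2006).

For the $t$th pair, let $i_t,i_t'$ be the first indices of its two blocks. Let $\mathcal R_{tj}$ be the partition of its cell into $2^{jr}$ equal cubes. For a cube $R$, let $\pi_R(z)$ list the monomials of degree at most $\lceil\beta\rceil$ in coordinates that rescale $R$ to $[0,1)^r$, with $\pi_R=0$ outside $R$. With $\lambda=\exp(\sqrt{\log n})$, define
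$$\widehat\Gamma_j=\frac1n\sum_t\sum_{R\in\mathcal R_{tj}}\pi_R(Z_{i_t})^T\pi_R(Z_{i_t'})\,\langle W_{i_t},W_{i_t'}\rangle_\circ,$$
$$\widehat\Delta=\frac1\lambda+\lambda\sqrt n\,h^\beta\sum_{j\ge1}2^{-j\beta}\min\big\{1,\,2^{jr}(|\widehat\Gamma_j|+n^{-1/2})\big\}^{1/2}.$$
The minimum equals one when $2^{jr}>\sqrt n$, so only $O(\log n)$ of the $\widehat\Gamma_j$ are needed. Our test rejects $H_0$ when
$$\|\zeta_n\|_\circ>\widehat c+\widehat\Delta.\tag{3}$$
It uses $\beta>0$, but neither $\gamma$ nor the constant $L$ below.

Let $\Lambda(\beta,L)$ consist of the functions on $\mathbb R^r$ that, on every cube of side $t\le1$, are uniformly within $Lt^\beta$ of a polynomial of degree at most $\lceil\beta\rceil$. These classes contain all sums of a linear function and a $\beta$-Hölder function.

**Condition 1.** $\mathrm E|V|^4\le L$ and $m\in\Lambda(\beta,L)$.

**Condition 2.** The variables $|U|^2$ are uniformly integrable over $n$, and one of the following holds.

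* $\gamma>0$, and for some version of the conditional law, $F_{s_1}(z)=\mathrm E(e^{\mathrm i\langle s_1,X\rangle}|Z=z)$ belongs to $\Lambda(\gamma,L\min\{1,|s_1|\})$ for every $s_1$.
* $\gamma=0$, the law of $U$ is fixed, and $\mathrm E(|\varepsilon|^2|U)\le L$.

**Condition 3.** The largest eigenvalue of $\Sigma^o$ is at least $1/L$.

*Remark.* The law of $Z$ may be unbounded, discrete or singular, and the errors may be heteroskedastic. The requirement on $F_{s_1}$ holds if $X$ takes finitely many fixed values with $\gamma$-Hölder conditional probabilities. It holds for every $\gamma$ if $X$ is independent of $Z$, or if $U$ has a fixed nonsingular Gaussian law.

The first lemma shows when the estimation error is negligible relative to the oracle. The second shows that $\widehat\Delta$ covers the bias even when it is not negligible. They are proved in Appendices A and B.

**Lemma 1.** *If Conditions 1 and 2 hold, $\beta+\gamma>r/2$ and $\|\delta\|_2=O(n^{-1/2})$, then $\|A_n\|=o_p(1)$ and $\|\zeta_n-\zeta_n^o\|=o_p(1)$.*

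**Lemma 2.** *Under Condition 1, $\mathrm P\{\|A_n\|_\circ\le\widehat\Delta-1/(2\lambda)\}\to1$. If Condition 2 also holds, then $\widehat\Delta=o_p(1+n^{1/2-a})$ for every $a<\rho$.*

The following theorems are proved in Appendix C.

**Theorem 1 (Consistency).** *For any fixed law with $\mathrm E(|Y|^2+|U|)<\infty$,*
$$\mathrm{MDD}_n(\widehat V|U)\xrightarrow{\mathcal P}\mathrm{MDD}(V|U).$$
*If this law violates $H_0$, test (3) rejects with probability tending to one.*

**Theorem 2 (Weak convergence).** *Suppose Conditions 1 and 2 hold with $\beta+\gamma>r/2$. Let the law of $(U,\varepsilon)$ be fixed, and let $\delta=n^{-1/2}\delta_0(U)$ for a fixed function $\delta_0$, which is zero under $H_0$. Then*
$$n\,\mathrm{MDD}_n^2(\widehat V|U)\xrightarrow{\mathcal D}\big\|G_{\Sigma^o}+\mathrm E\{\delta_0(U)\phi(U)\}\big\|^2.$$

**Theorem 3 (Level and oracle power).**

*(i) Along every sequence of null laws satisfying Condition 1, test (3) rejects with probability at most $\alpha+o(1)$.*

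*(ii) Suppose Conditions 1–3 hold, $\beta>\beta^*$ and $\|\delta\|_2=O(n^{-1/2})$. Then test (3) and the oracle test agree with probability tending to one. Under $H_0$ their rejection probabilities tend to $\alpha$.*

*(iii) Suppose Conditions 1 and 2 hold, $\|\delta\|_2\le L\,\mathrm{MDD}(V|U)$, and $\mathrm{MDD}(V|U)\ge n^{-a}$ for some $a<\min\{\rho,1/2\}$. Then the power of test (3) tends to one.*

*Remark.* If $\widehat\Delta$ is dropped from (3), the conclusion of (ii) holds whenever $\beta+\gamma>r/2$, but (i) is no longer guaranteed.

For example, take $\beta=2$ and $\gamma=1$. Theorem 3 gives uniform level and oracle power for $r\le5$. The conditions $\beta>r$, $\beta\gamma>r^2/4$ and $\beta>r/2$ allow $r\le1$, $r\le2$ and $r\le3$, respectively.

## 4 OPTIMALITY

The next result applies to all tests, including randomized ones.

**Theorem 4 (Lower bound).** *Let $\beta,\gamma>0$, let $a>\max\{\rho,1/2-\kappa\}$, and let $0<\theta_n=O(n^{-a})$. There is a constant $L$ such that, for every sequence of tests with the level property of Theorem 3(i), some sequence of laws satisfies the following for large $n$:*

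* *Conditions 1–3 hold, $(X,Y,Z)$ is uniformly bounded, and $m=0$;*
* *both $\|\delta\|_2$ and $\mathrm{MDD}(V|U)$ lie in $[c\theta_n,C\theta_n]$, with $c,C$ independent of $(\theta_n)$;*
* *the rejection probability is at most $\alpha+o(1)$.*

Suppose $\beta<\beta^*$. Then we may take $a<1/2$ and $\theta_n=n^{-a}$. Every valid test is powerless against some alternatives that the oracle detects with probability tending to one. Taking $\theta_n=t/\sqrt n$ with a large constant $t$ shows that properties (i) and (ii) of Theorem 3 are incompatible.

The detection exponent $\rho$ in Theorem 3(iii) is also optimal whenever $1/2-\kappa\le\rho<1/2$. In particular, for $\gamma\ge r/4$ and any $\beta<r/3$, the optimal exponent is $3\beta/(2r)$.

The proof is in Appendix D. A rough confounder reveals itself only through observations with nearly equal covariates. We cancel this evidence by smooth laws whose covariates are concentrated on a few points. Three ingredients come from earlier work:

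* correlated perturbations of two regression functions (Robins et al., 2009);
* hiding ties among heavy atoms (Batu et al., 2013; Chan et al., 2014);
* building two priors from a signed measure (Lepski et al., 1999).

Aronow and Lopatto (2026) use local comparisons of priors for a related problem, variance estimation under rough designs.

## 5 CONCLUSION

Residual MDD behaves like an oracle statistic without a linear model or a covariate density, once the oracle is centered given $Z$. If the level must hold for all laws of $(X,Z)$, the smoothness threshold for oracle power is $\beta^*$.

We have not settled the boundary case $\beta=\beta^*$, or the optimal detection exponent when $\rho<1/2-\kappa$. The results are asymptotic and the tuning sequences were chosen to simplify the proofs. Practical tuning and a numerical study remain to be done.

## Appendix

### A Proof of Lemma 1

Let $\Pi=I-M$. Each generation has at most $n/(b\ell^3)$ splits, so there are $O(n/(b\ell))$ cells. Each cell leaves fewer than $2b$ observations unused, and each block fits at most $b/(\ell+1)$ parameters. Hence, if the laws of $Z$ are tight,
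$$\mathrm E\operatorname{tr}\Pi\le Cn/\ell+n\mathrm P(Z\notin[-\ell,\ell)^r)=o(n).$$
Write $f_i=(Mm)_i$ and $D_i=W_i-\psi_i=(Mg)_i-(\Pi\psi)_i$, where $m$ and $g$ are evaluated at the $Z_i$. Then
$$\zeta_n=\zeta_n^o+A_n+n^{-1/2}\sum_iV_iD_i,\qquad A_n=n^{-1/2}\sum_if_i\phi_i.\tag{4}$$
Under Condition 1, $|f_i|\le L\sqrt b\,t^\beta$ in a cell of side $t$.

*Step 1: approximation of $g$.* Let $\gamma>0$ and fix an integer $\nu\ge1$. We have $g(z)(s)=F_{s_1}(z)e^{\mathrm i\langle s_2,z\rangle}-1$. Multiply the polynomial approximating $F_{s_1}$ by the Taylor polynomial of degree $\nu-1$ of the exponential. On a cell of side $t$ with $|s_2|t\le1$, this approximates $g(\cdot)(s)$ by a polynomial of bounded degree, with error at most
$$C\big[\min\{1,|s|\}t^\gamma+(|s_2|t)^\nu\big].\tag{5}$$
Also $|g(z)(s)|\le2$, $\int\min\{1,|s|h\}^2w\,ds=Ch$, and the band has $w$-measure at most $C\ell$. Taking $\nu=1$ and then $\nu=\lceil\gamma\rceil$ gives
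$$\|(Mg)_i\|^2\lesssim h^{2\gamma}+h,\qquad \|(Mg)_i\|_\circ\lesssim h^\gamma.\tag{6}$$

*Step 2: the terms $D_i$.* Put $v_i=1+\mathrm E(|\varepsilon_i|^2|U_i)$. We claim that Conditions 1 and 2 imply
$$n^{-1}\mathrm E\sum_iv_i\|D_i\|^2\to0.\tag{7}$$
For $\gamma>0$, the part $Mg$ is handled by (6). Given all the $Z_i$, the $U_j$ are independent and the $\psi_j$ are centered. Cross terms therefore vanish, because one of any two distinct indices differs from $i$. Using $\sum_j\Pi_{ij}^2=\Pi_{ii}\le1$ and Cauchy–Schwarz,
$$\frac1n\mathrm E\sum_iv_i\|(\Pi\psi)_i\|^2=\frac1n\mathrm E\sum_{i,j}\Pi_{ij}^2v_i\|\psi_j\|^2\le(\mathrm Ev_1^2)^{1/2}\Big(\frac1n\mathrm E\sum_j\Pi_{jj}\|\psi_j\|^4\Big)^{1/2}.$$
This tends to zero, since $\mathrm E\operatorname{tr}\Pi=o(n)$ and $\|\psi\|^4\le C\{|U|^2+\mathrm E(|U|^2|Z)\}$ is uniformly integrable.

Now let $U$ have any fixed law with $\mathrm E|U|<\infty$. Then
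$$n^{-1}\mathrm E\sum_i\|(\Pi\psi)_i\|^2=n^{-1}\mathrm E\sum_j\Pi_{jj}\|\psi_j\|^2\to0.$$
Approximate $g$ in mean square by a Lipschitz function. Since $M$ is a contraction that annihilates cellwise constants and $h\to0$, we get $n^{-1}\mathrm E\sum_i\|(Mg)_i\|^2\to0$. Thus
$$n^{-1}\mathrm E\sum_i\|D_i\|^2\to0.\tag{8}$$
This proves (7) for $\gamma=0$, where the $v_i$ are bounded.

We now apply (7), conditioning on the $U_i$ for the $\varepsilon_i$ and using Cauchy–Schwarz for the $\delta_i$. Under Conditions 1 and 2 alone,
$$\mathrm E\Big\|n^{-1/2}\sum_i\varepsilon_iD_i\Big\|^2\to0,\qquad\Big\|n^{-1/2}\sum_iV_iD_i\Big\|=o_p(1+\sqrt n\|\delta\|_2).\tag{9}$$

*Step 3: the term $A_n$.* We have $\mathrm E\|n^{-1/2}\sum_if_i\psi_i\|^2\lesssim h^{2\beta}$, so it remains to treat $n^{-1/2}\sum_if_ig(Z_i)$. Its expected norm is $\lesssim\sqrt nh^\beta$, which settles the case $\gamma=0$.

Let $\gamma>0$. Cells of generation $\ell^2$ contribute an expected norm $\lesssim\sqrt n2^{-\beta\ell^2}\to0$, so we discard them. Every remaining cell contains at most $b\ell^3$ observations.

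Fix $\eta=\min\{\beta/r^2,1/(2r)\}$. Divide the frequencies into the shell $|s_2|\le1$, labelled $S=1$, and the shells $S/2<|s_2|\le S$ for $S=2,4,\dots$. On shell $S$, call a cell *small* if its side is at most $n^{-\eta}/S$, and *large* otherwise. For $S=1$ and large $n$, all cells are small.

For a small cell, $|s_2|t\le n^{-\eta}\min\{1,|s|\}$. Apply (5) with $\nu\eta\ge\gamma/r$, and use the orthogonality of $f$ to polynomials in each cell. The total contribution of small cells at $s$ is $\lesssim\sqrt nh^{\beta+\gamma}\min\{1,|s|\}$. Its $L_2(w)$ norm tends to zero.

The large cells contribute $n^{-1/2}\sum_ia_ie^{\mathrm i\langle s_2,Z_i\rangle}$, where $a_i=f_iF_{s_1}(Z_i)$ in large cells and $a_i=0$ elsewhere. Majorizing the indicator of $|s_2|\le S$ by a product of Fejér kernels gives
$$\int_{|s_2|\le S}\Big|\sum_ia_ie^{\mathrm i\langle s_2,Z_i\rangle}\Big|^2ds_2\le CS^r\sum_{i,j}|a_i||a_j|\mathbf 1\{|Z_i-Z_j|_\infty\le1/S\}.$$
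A cube of side $2/S$ meets at most $Cn^{\eta r}$ large cells, by comparison of volumes. The right side is therefore $\lesssim S^rn^{1+\eta r}h^{2\beta}$, uniformly in $s_1$ and $S$.

On shell $S\ge2$ we have $w(s)\le C(|s_1|+S)^{-1-p-r}$, and this bound integrates over $s_1$ to $CS^{-1-r}$. So the contribution of large cells has squared norm
$$\lesssim\sum_SS^{-1}n^{\eta r}h^{2\beta}\lesssim n^{-\beta/r}.$$
Hence $\|A_n\|=o_p(1)$, and (4) and (9) finish the proof. ∎

### B Proof of Lemma 2

Let $\mathcal F$ record the partition and the cell of each observation, counting the complement of $[-\ell,\ell)^r$ as one more cell. Splitting depends only on counts, so every atom of $\mathcal F$ is a product event $\{Z_i\in Q_i\text{ for all }i\}$. Given $\mathcal F$, the observations are therefore independent, and they are identically distributed within a cell. The $W_i$ in a block depend only on that block and are equivariant under its permutations. Deterministically, $\|\phi_i\|_\circ\lesssim1$ and $\|W_i\|_\circ\lesssim1$.

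Put $\mu_{tR}=\mathrm E\{\pi_R(Z_{i_t})W_{i_t}|\mathcal F\}$. The two blocks of a pair are conditionally i.i.d., so
$$\Gamma_j:=\mathrm E(\widehat\Gamma_j|\mathcal F)=\frac1n\sum_t\sum_{R\in\mathcal R_{tj}}\|\mu_{tR}\|_\circ^2.$$
For each $t$, at most one $R$ contributes to $\widehat\Gamma_j$. Thus $\operatorname{Var}(\widehat\Gamma_j|\mathcal F)\lesssim1/n$. By Chebyshev's inequality and a union bound, with probability tending to one,
$$|\widehat\Gamma_j-\Gamma_j|\lesssim n^{-1/2}\quad\text{for all }j\text{ with }2^{jr}\le\sqrt n.\tag{10}$$
We also have $\sum_R\|\mu_{tR}\|_\circ\lesssim1$, and there are at most $n2^{jr}$ pairs $(t,R)$ at level $j$. By Cauchy–Schwarz,
$$\frac1n\sum_t\sum_{R\in\mathcal R_{tj}}\|\mu_{tR}\|_\circ\lesssim\min\{1,2^{jr}\Gamma_j\}^{1/2}.\tag{11}$$

On the cell of pair $t$, let $m_j$ be the piecewise polynomial approximation of $m$ on $\mathcal R_{tj}$ supplied by Condition 1. Then $m=m_0+\sum_{j\ge1}(m_j-m_{j-1})$ uniformly, and $m_0$ contributes nothing to $A_n$. By equivalence of norms on polynomials of fixed degree, the coefficients of $m_j-m_{j-1}$ in the basis $\pi_R$ are bounded by $C(2^{-j}h)^\beta$.

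The $2b$ variables $(Z_i,W_i)$ in a pair have the same conditional law. Hence (11) gives
$$\|\mathrm E(A_n|\mathcal F)\|_\circ\lesssim\sqrt nh^\beta\sum_{j\ge1}2^{-j\beta}\min\{1,2^{jr}\Gamma_j\}^{1/2}.$$
Since $\lambda$ eventually exceeds every power of $\log n$, on the event (10) we obtain $\|\mathrm E(A_n|\mathcal F)\|_\circ\le\widehat\Delta-1/\lambda$ for large $n$. Conditional independence of the blocks gives
$$\mathrm E\|A_n-\mathrm E(A_n|\mathcal F)\|_\circ^2\lesssim h^{2\beta},$$
so this expectation is $o(\lambda^{-2})$. The first assertion follows.

Under Condition 2, $\mathrm E(W_i|Z_1,\dots,Z_n)=(Mg)_i$. By (6), $\sum_R\|\mu_{tR}\|_\circ\lesssim h^\gamma$, and hence $\Gamma_j\lesssim h^{2\gamma}$. For $\gamma=0$ this bound is trivial. If $\beta\le r/2$, then on the event (10),
$$\widehat\Delta-\frac1\lambda\lesssim\lambda\sqrt nh^\beta\sum_{j\ge1}2^{-j\beta}\min\{1,2^{jr}n^{-\kappa}\}^{1/2}\lesssim\lambda n^{1/2-\rho}.$$
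For the last step, the $O(\log n)$ summands with $2^{jr}\le n^\kappa$ are each at most $n^{-\kappa\beta/r}$, and the others form a geometric series. If $\beta>r/2$, use instead the deterministic bound
$$\widehat\Delta\le1/\lambda+C\lambda\sqrt nh^\beta.\tag{12}$$
This proves the second assertion. ∎

### C Proofs of Theorems 1–3

**Proof of Theorem 1.** The approximation argument for (8), applied to $m$, gives $n^{-1}\mathrm E\sum_i|f_i|^2\to0$. Divide (4) by $\sqrt n$. The first term tends to $\mathrm E(V\psi)=\mu$ by the law of large numbers. The other two tend to zero by Cauchy–Schwarz and (8). Thus $\|\zeta_n\|/\sqrt n$ and $\|\zeta_n\|_\circ/\sqrt n$ both tend to $\|\mu\|$ in probability.

Markov's inequality gives
$$\widehat c^{\,2}\le(\alpha n)^{-1}\sum_B\|\xi_B\|_\circ^2\lesssim n^{-1}\sum_i|Y_i|^2.$$
With (12), this shows that $\widehat c+\widehat\Delta=o_p(\sqrt n)$. ∎

**Proof of Theorem 2.** Here $\zeta_n^o=n^{-1/2}\sum_i\varepsilon_i\psi_i+n^{-1}\sum_i\delta_0(U_i)\psi_i$. We have $\mathrm E\|\varepsilon\psi\|^2<\infty$ and $\mathrm E(\delta_0|Z)=0$. Apply the central limit theorem and the law of large numbers in Hilbert space, followed by Lemma 1. ∎

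For Theorem 3 we need two standard Gaussian comparisons. For a trace class operator, write $[\![T]\!]=|\operatorname{tr}T|+\|T\|_{\rm HS}$. Note that
$$[\![x\otimes x-y\otimes y]\!]\le2\|x-y\|(\|x\|+\|y\|).\tag{13}$$

**Lemma 3.** *(a) Let $S=\sum_ky_k$ be a finite sum of independent centered elements of a separable Hilbert space, with covariance $\Sigma$. For any fixed element $u$, any $x\ge0$ and any $t>0$,*
$$\mathrm P(\|u+S\|>x+2t)\le\mathrm P(\|u+G_\Sigma\|>x)+Ct^{-3}\sum_k\mathrm E\|y_k\|^3.$$
*The same holds with $S$ and $G_\Sigma$ exchanged.*

*(b) If $\Sigma$ and $\Sigma'$ have traces at most $\tau^2$, then $|c(\Sigma)-c(\Sigma')|\le C_\alpha(\tau[\![\Sigma-\Sigma']\!])^{1/3}$.*

*Proof.* Let $\Psi(y)$ be a smooth function of $\|y\|$ that increases from 0 to 1 on $[x+t,x+2t]$, obtained by rescaling a fixed cutoff. Its $j$th derivative is bounded by $Ct^{-j}$ for $j\le3$. Replacing the $y_k$ one at a time by Gaussian elements with the same covariance, and expanding $\Psi$ to third order, proves (a).

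For (b), scale so that $\tau=1$, and put $t=[\![\Sigma-\Sigma']\!]^{1/3}$. The Hessian of $\Psi$ is a combination of the identity and a rank one projection, with coefficients bounded by $Ct^{-2}$. Gaussian interpolation gives $|\mathrm E\Psi(G_\Sigma)-\mathrm E\Psi(G_{\Sigma'})|\le Ct$. If $Q$ is the quantile function of $\|G_\Sigma\|$, it follows for small $t$ that
$$c(\Sigma')\le Q(1-\alpha+Ct)+2t.$$
Gaussian measures are log-concave, so $v\mapsto Q(e^v)$ is convex on $v<0$. It lies between 0 and $(1-e^v)^{-1/2}$. It is therefore Lipschitz near $\log(1-\alpha)$, with a constant depending only on $\alpha$. By symmetry, (b) follows for small $t$. For other $t$, use $c(\Sigma),c(\Sigma')\le\alpha^{-1/2}$. ∎

**Proof of Theorem 3.** A superscript $\circ$ means that a function is set to zero outside the band. Put
$$\xi_B'=\sum_{i\in B}\varepsilon_iW_i^\circ,\qquad S_n=n^{-1/2}\sum_B\xi_B',\qquad\Sigma_n=\operatorname{Cov}(S_n|\mathcal F).$$
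Also put $\widehat\Sigma=n^{-1}\sum_B\xi_B^\circ\otimes\xi_B^\circ$, so that $\widehat c=c(\widehat\Sigma)$. Given $\mathcal F$, the $\xi_B'$ are independent and centered. Condition 1 gives
$$\sum_B\mathrm E\|\xi_B'\|^k\lesssim n\quad(k=2,3,4),\qquad \frac1n\sum_B\mathrm E\|\xi_B^\circ-\xi_B'\|^2\lesssim h^{2\beta}+\|\delta\|_2^2.$$
So $\widehat\Sigma$ and $\Sigma_n$ have expected traces $\lesssim1$, and $\widehat c=O_p(\ell^C)$. A conditional variance bound for $n^{-1}\sum_B\xi_B'\otimes\xi_B'$, together with (13), gives
$$\mathrm E[\![\widehat\Sigma-\Sigma_n]\!]\lesssim n^{-1/2}+h^\beta+\|\delta\|_2.$$
By Lemma 3(b),
$$\widehat c-c(\Sigma_n)=o_p(1/\lambda)\quad\text{if }\|\delta\|_2=O(n^{-1/2}).\tag{14}$$

*Part (i).* Under $H_0$, $\zeta_n^\circ=S_n+A_n^\circ$. By Lemma 2 and (14), outside an event of vanishing probability, rejection implies $\|S_n\|>c(\Sigma_n)+1/(4\lambda)$. Lemma 3(a), applied given $\mathcal F$, bounds the probability of this by $\alpha+\lambda^3\ell^Cn^{-1/2}=\alpha+o(1)$.

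*An expansion.* Assume Condition 2 from now on. Direct integration gives
$$\|\phi(u)-\phi(u)^\circ\|^2\le C\big[\min\{|u|,|u|^2/\ell\}+1/\ell\big].$$
By uniform integrability and Jensen's inequality, $\mathrm E\|\psi-\psi^\circ\|^4\to0$. By Cauchy–Schwarz,
$$\mathrm E\|\varepsilon(\psi-\psi^\circ)\|^2\to0,\qquad \mathrm E\|\delta(\psi-\psi^\circ)\|=o(\|\delta\|_2).$$
Also $\mathrm E\|\delta\psi^\circ\|^2\le C\ell\|\delta\|_2^2$. Put $T_n=n^{-1/2}\sum_i\varepsilon_i\psi_i^\circ$, which satisfies $\mathrm E\|T_n\|^2\le C$. These bounds, (4) and (9) give
$$\begin{aligned}\zeta_n^o&=T_n+\sqrt n\mu+o_p(1+\sqrt n\|\delta\|_2),\\ \zeta_n^\circ&=T_n+\sqrt n\mu+A_n^\circ+o_p(1+\sqrt n\|\delta\|_2).\end{aligned}\tag{15}$$
The first line concerns the oracle process and the second the band-limited residual process.

*Part (ii).* By (9), $\mathrm E\|S_n-T_n\|^2\to0$. Hence $\mathrm E[\![\Sigma_n-\operatorname{Cov}(T_n|\mathcal F)]\!]\to0$ by (13). The operator $\operatorname{Cov}(T_n|\mathcal F)$ is the conditional expectation of the i.i.d. average $n^{-1}\sum_i(\varepsilon_i\psi_i^\circ)^{\otimes2}$. By Jensen's inequality, its expected distance from $\operatorname{Cov}(T_n)$ is $\lesssim n^{-1/2}$. Finally, $[\![\operatorname{Cov}(T_n)-\Sigma^o]\!]\to0$ by (13). All these operators have traces $O_p(1)$, so Lemma 3(b) and (14) give $\widehat c-c(\Sigma^o)=o_p(1)$.

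Since $\rho>1/2$, Lemma 2 shows that $\widehat\Delta$ and $\|A_n\|_\circ$ are $o_p(1)$. By (15), the two tests can disagree only if $\|T_n+\sqrt n\mu\|$ lies within $o_p(1)$ of the bounded number $c(\Sigma^o)$.

By Lemma 3(a), we may replace $T_n$ by a Gaussian element with the same covariance. Its largest eigenvalue is bounded below, by Condition 3. Conditioning on the other principal components shows that the squared norm falls in any interval of length $t$ with probability at most $C\sqrt t$. The probability of disagreement therefore tends to zero. For $\mu=0$, the same bound and $c(\operatorname{Cov}T_n)-c(\Sigma^o)\to0$ show that the rejection probability tends to $\alpha$.

Using Lemma 1 in place of Lemma 2 proves the remark after Theorem 3.

*Part (iii).* By (15) and Lemma 2,
$$\|\zeta_n\|_\circ\ge\{1-o_p(1)\}\sqrt n\|\mu\|-\widehat\Delta-O_p(1).$$
Both $\widehat c$ and $\widehat\Delta$ are $o_p(n^{1/2-a})$, while $\sqrt n\|\mu\|\ge n^{1/2-a}\to\infty$. ∎

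### D Proof of Theorem 4

We take $X,Y\in\{-1,1\}$, padding with zeros if $p$ or $q$ exceeds one, and write $\theta=\theta_n$. For $\eta>0$ put
$$K=\lceil n^{(1+\eta)/r}\rceil^r,\qquad J=\lceil K^{(\kappa+\eta)/r}\rceil^r,\qquad\tau=K^{-1/r}.$$
By the assumption on $a$, we can fix $\eta\in(0,1)$ so small that
$$\theta=o\big((KJ)^{-\beta/r}\big),\qquad K\theta^2/J^2\to0.\tag{16}$$
Fix an integer $N>1/\eta$. Constants may depend on $N$.

Divide $[0,1)^r$ into $K$ boxes of side $\tau$. In Steps 1–3 we work in one box, rescaled to $[0,1)^r$. Place a grid of $J$ *sites* in $[1/3,2/3)^r$, with spacing $J^{-1/r}/3$. Distances are in the maximum norm. Densities are relative to the uniform law on sites and signs.

Fix a smooth $\vartheta:\mathbb R^r\to[0,1]$ with $\vartheta(0)=1$, supported in $\{|z|_\infty<1/2\}$. A sum of disjointly supported rescalings of $\vartheta$, with widths $d$ and heights at most $d^\gamma$, has bounded $\gamma$-Hölder seminorm. Indeed each term does, and any two points meet at most two supports. The same holds for $\beta$.

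*Step 1: three kinds of laws on a box.*

* The *signal* law has density $1+\theta xy$.
* A *confounded* law has density $(1+\omega_zx/2)(1+2\theta\omega_zy)$. The $\omega_z$ are independent fair signs indexed by the sites.
* In a *neutral* law, $Z$ has any distribution on the sites, $Y$ is a fair sign independent of $(X,Z)$, and $\mathrm E(X|Z)=u(Z)$. Here $u(z)=\sum_vt_v\vartheta((z-v)/d_v)$ is a sum over some sites $v$, with disjoint supports, $d_v\le1/3$ and $0\le t_v\le(\tau d_v)^\gamma$.

Let $p_1$ be the density of $N$ draws from the signal law. Let $p_0$ be that of $N$ draws from a confounded law, averaged over $\omega$. Let $\mathcal T$ be the set where two of $z_1,\dots,z_N$ coincide. It has measure at most $N^2/J$.

The difference $p_0-p_1$ vanishes outside $\mathcal T$. It is a polynomial in $\theta$ with bounded coefficients, so its value $p^*$ at $\theta=0$ satisfies
$$|p_0-p_1|\le C\mathbf 1_{\mathcal T},\qquad|p_0-p_1-p^*|\le C\theta\mathbf 1_{\mathcal T}.\tag{17}$$
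Explicitly, $p^*=\mathrm E_\omega\prod_i(1+\omega_{z_i}x_i/2)-1$.

*Step 2: cancellation by neutral laws.* Suppose $\gamma<r/4$. We claim that $p^*$ is the density of $\int P^{\otimes N}\sigma(dP)$, for a finitely supported signed measure $\sigma$ on neutral laws with total variation at most $C$.

Fix $(z_1,\dots,z_N)$. For each site $v$ occurring in it, let $N_v$ be its multiplicity. Let $d_v$ be its distance to the nearest other site that occurs, with $d_v=1/3$ if there is none. The corresponding bumps have disjoint supports.

Regard $\prod_i(1+t_{z_i}x_i)$ as a polynomial in the $t_v$. Then $p^*$ is the sum of its coefficients of $\prod_vt_v^{2j_v}$, weighted by $4^{-\sum_vj_v}$, over nonzero $(j_v)$ with $0\le 2j_v\le N_v$. Apply Lagrange interpolation at $N+1$ equally spaced points of each interval $[0,(\tau d_v)^\gamma]$. This expresses each coefficient as a linear combination of values of the polynomial. The weights do not depend on $x$, and their absolute sum is at most $C\prod_v(\tau d_v)^{-2\gamma j_v}$.

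Now sum over $(z_1,\dots,z_N)$ with weight $J^{-N}$. The measure with density $p^*$ becomes a linear combination of products $P_1\otimes\dots\otimes P_N$. In each product the $P_i$ are neutral with a common $u$, and $Z=z_i$ under $P_i$.

Since $p^*$ is symmetric in the $N$ draws, we may symmetrize each product. By the polarization identity, the symmetrized product equals
$$\frac1{N!}\sum_{\emptyset\ne A\subseteq\{1,\dots,N\}}(-1)^{N-|A|}|A|^N\Big(\frac1{|A|}\sum_{i\in A}P_i\Big)^{\otimes N}.$$
The averages here are again neutral. We obtain $\sigma$ with total variation at most
$$CJ^{-N}\sum_{z_1,\dots,z_N}\ \sum_{(j_v)}\ \prod_v(\tau d_v)^{-2\gamma j_v}.\tag{18}$$

We have $\tau^{-2\gamma}=K^\kappa\le J$ and $1\le d_v^{-2\gamma}\le CJ$. For $j_v\ge1$, therefore,
$$(\tau d_v)^{-2\gamma j_v}\le CJ^{2j_v-1}d_v^{-2\gamma}\le CJ^{N_v-1}d_v^{-2\gamma}.$$
The final bound also holds for $j_v=0$. There are boundedly many patterns of ties. A pattern with $k$ distinct sites contributes to (18) at most
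$$CJ^{-k}\sum_{v_1,\dots,v_k\text{ distinct}}\ \prod_{i\le k}d_{v_i}^{-2\gamma}.\tag{19}$$

This is bounded for $k=1$. For $k\ge2$, join each site to its nearest neighbor, breaking ties by a fixed ordering of the edges. The result is a forest, and each edge is chosen by at most two sites. The product in (19) is thus at most the sum, over forests on $\{1,\dots,k\}$, of $\prod_{\text{edges }ij}|v_i-v_j|_\infty^{-4\gamma}$. Because $4\gamma<r$,
$$\max_vJ^{-1}\sum_{v'\ne v}|v-v'|_\infty^{-4\gamma}\le C.$$
Summing over one leaf at a time bounds (19) by a constant. This proves the claim.

Since $p^*$ integrates to zero, the positive and negative parts $\sigma^\pm$ have the same mass $m_\sigma\le C$. If $\gamma\ge r/4$, we simply set $\sigma=0$.

*Step 3: hiding the remainder.* Define a random neutral law, the *mask*, as follows. Choose a site uniformly, give it mass $1/2$, spread the other half uniformly over all sites, and take $u=0$. The averaged density of $N$ draws from the mask is at least $2^{-N}J$ on $\mathcal T$.

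Consider the two priors on box laws
$$\Theta_0=\frac{\text{confounded}+\sigma^-+\text{mask}}{2+m_\sigma},\qquad\Theta_1=\frac{\text{signal}+\sigma^++\text{mask}}{2+m_\sigma}.$$
The densities of $N$ draws under these priors agree outside $\mathcal T$, and both are at least $cJ$ on $\mathcal T$. By (17) and Step 2, their chi-squared divergence is at most $C\theta^2/J^2$ if $\gamma<r/4$, and at most $C/J^2$ otherwise. In both cases it is $o(1/K)$. The first case uses (16), and the second uses $J\ge K^{1/2+\eta}$.

*Step 4: the full sample.* Draw the $K$ box laws independently from $\Theta_0$, or from $\Theta_1$, and give each box probability $1/K$. By Step 3, the two experiments that supply $N$ draws from every box have total variation distance $o(1)$.

A sample of size $n$ can be generated from these draws and independent uniform box labels, unless some label occurs more than $N$ times. That event has probability at most $K(n/K)^{N+1}\le n^{1-N\eta}\to0$. The two mixture laws of the sample therefore have total variation distance $o(1)$.

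Under $\Theta_0$, $X$ and $Y$ are conditionally independent given $Z$. We may take $m$ to be a sum of bumps of height $\pm2\theta$ and width $(KJ)^{-1/r}/3$, centered at the sites of the confounded boxes. By (16), Condition 1 holds with a fixed $L$. The level property holds along every sequence of such laws, hence uniformly over them. So the average rejection probability is at most $\alpha+o(1)$ under $\Theta_0$, and consequently under $\Theta_1$.

Under $\Theta_1$, the fraction of signal boxes is at least $1/\{2(2+m_\sigma)\}$ with probability tending to one. For each large $n$ we can therefore choose a law with at least this fraction and with rejection probability at most $\alpha+o(1)$.

It remains to check the conditions for this law. Let $\mathcal S$ be the union of its signal boxes, and let $u(z)=\mathrm E(X|Z=z)$ in the original coordinates. Then $m=0$ and $\delta=\theta X\mathbf 1_{\mathcal S}(Z)$. The function $u$ has bounded $\gamma$-Hölder seminorm, and $|u|\le1/2$ for large $n$. Writing $t$ for the first coordinate of $s_1$, we have $F_{s_1}=\cos t+\mathrm iu\sin t$. So Conditions 1 and 2 hold. Moreover,
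$$\mu(s)=\mathrm i\theta\sin t\;\mathrm E\{e^{\mathrm i\langle s_2,Z\rangle}\mathbf 1_{\mathcal S}(Z)\},\qquad\psi(s)=\mathrm i\sin t\,\{X-u(Z)\}e^{\mathrm i\langle s_2,Z\rangle}.$$
Let $\mathcal A$ be a small fixed ball around $s=(\pi/2,0,\dots,0)$. On $\mathcal A$ we have $|\mu(s)|\ge c\theta$, so
$$c\theta\le\|\mu\|\le C\|\delta\|_2\le C\theta.$$
Finally, $|\varepsilon|\ge1/2$ and $|X-u(Z)|\ge1/2$, so the centered variable $\langle\varepsilon\psi,\mathrm i\mathbf 1_{\mathcal A}\rangle$ has absolute value at least $c$. This gives Condition 3. ∎
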